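# Algebraic Lower Bounds for Computing the Normalized Maximum Likelihood of Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirai and Yamanishi's code-length for a Gaussian mixture with $K$ clusters and $n$ data points contains two normalization terms. The multinomial term obeys a three-term recursion in $K$, whereas their algorithm for the Gaussian term $\mathcal C_2(K,n)$ takes $O(n^2K)$ time. We ask how far this can be improved in exact arithmetic, for a fixed data dimension $m$.

For every $m$ and all large $n$, no polynomial identity of bounded degree links a bounded block of values $\mathcal C_2(K+j,n+l)$ throughout a range $\alpha n\le K\le\beta n$, where $0<\alpha<\beta<1/(m+1)$. This excludes nonlinear recursions, even with coefficients that depend arbitrarily on $n$.

For odd $m$ we also bound the number of arithmetic operations and square roots. Fix $s$ and $K\ge1$. Computing $\mathcal C_2(K+1,n),\dots,\mathcal C_2(K+s+1,n)$ from any $s$ precomputed numbers takes $\Omega(n/\log n)$ operations, while $O(n\log n)$ suffice without precomputation. A recursion that generates the values for all $K$ using $s\le n^{3/10}-1$ registers needs $\Omega(n/((s+1)^3\log n))$ operations per step.

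## 1 Introduction

### 1.1 Motivation and Previous Works

Let $n$ points of $\mathbb R^m$ be divided into $K$ clusters. One way to choose $K$ is to minimize the normalized maximum likelihood (NML) code-length of the points and their labels. This requires a normalization term of the form

$$
\mathcal C_J(K,n)=\sum_{h_1+\dots+h_K=n}\frac{n!}{h_1!\cdots h_K!}\prod_{k=1}^K\Big(\frac{h_k}{n}\Big)^{h_k}J(h_k),
$$

where $J(h)$ is the normalization term for one cluster of size $h$.

The re-normalized code-length of Hirai and Yamanishi [7, 8] for a Gaussian mixture model (GMM) contains two such terms. The first, $\mathcal C_1$, has $J\equiv1$. The second, $\mathcal C_2$, has

$$
J(h)=\frac{(h/2e)^{mh/2}}{\pi^{m(m-1)/4}\prod_{j=1}^m\Gamma\big(\frac{h-j}{2}\big)}\qquad(h>m).\tag{1}
$$

We set $J(h)=0$ for $h\le m$, where there is no nonsingular covariance estimate. In [7] the exponent in $J$ is printed as $mh$. We use $mh/2$, in agreement with the single-Gaussian formula there and in [9].

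Kontkanen and Myllymäki [12] proved that

$$
\mathcal C_1(K+2,n)=\mathcal C_1(K+1,n)+\frac nK\,\mathcal C_1(K,n).\tag{2}
$$

Thus two stored numbers yield any $w$ consecutive values of $\mathcal C_1$ in $O(w)$ operations. Nicorici, Yli-Harja and Astola [19] found a similar formula for labelings without empty clusters. For $\mathcal C_2$, the recursion in [7] is a full convolution and costs $O(n^2K)$.

Normalization terms of mixtures are coefficients of powers of a series, a fact that Mononen and Myllymäki [16] used for naive Bayes models. Fast series arithmetic therefore gives one value in $O(n\log n)$ operations [1], and the values for all $K$ in $O(n\log^2n)$ operations [11]. These methods handle arrays of length $n$, and they leave open whether $\mathcal C_2$ has a shortcut like (2).

The closest negative result we know is that of Mononen and Myllymäki [17], who excluded homogeneous linear recurrences over the data size for the multinomial term. Gerhold [3] excluded linear recurrences with polynomial coefficients for sequences such as $\sqrt n$ and $n^n$. We know of no published lower bound for $\mathcal C_2$.

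### 1.2 Significance of This Paper

1) *Nonexistence of nonlinear recursive formulas in every dimension.* For large $n$, no polynomial relation of bounded order and degree in $K$ and $n$ holds for $\mathcal C_2$ throughout a range of $K$ proportional to $n$ (Theorems 2 and 5). The same is true for mixtures of the logistic distributions studied in [7].

2) *Differential transcendence of the generating functions.* The first result follows once the generating function of one cluster is shown to satisfy no algebraic differential equation. For even $m$ this concerns series such as $\sum_h(h^h/h!)^2z^h$. Their denominators divide a fixed power of $h!$, which is compatible with the known arithmetic restrictions on solutions [13, 21]. We show by reduction modulo primes that any equation for such a series would have an impossible symmetry (Theorem 4).

3) *Nearly tight lower bounds in odd dimension.* For fixed $s$ and $K\ge1$, no $s$ stored numbers reduce the cost of the next $s+1$ values by more than a factor $O(\log^2n)$. We also obtain a trade-off between memory and step cost for recursions (Theorem 8 and Corollary 9).

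The operation counts concern exact computation with field operations and square roots. They do not exclude fast fixed-precision approximations, such as the one in [18] for $\mathcal C_1$.

## 2 Recursive Formulas for Mixture Models

### 2.1 Generating Functions

Put $f_h=h^hJ(h)/h!$ and $F(z)=\sum_hf_hz^h$. Then

$$
a(K,n):=[z^n]F(z)^K=\frac{n^n}{n!}\,\mathcal C_J(K,n).
$$

We assume that $f_h\ge0$, that $f_h>0$ for all large $h$, and that $F$ has a positive radius of convergence.

Let $g(\tau)=\log F(e^\tau)$ for real $\tau$ with $e^\tau$ below this radius. Both $g'$ and $g''$ are positive, so the values $1/g'(\tau)$ fill an open interval $X$. Since two consecutive coefficients are positive,

$$
|F(e^{\tau+i\theta})|\le F(e^\tau)\,e^{-c\theta^2}\qquad(|\theta|\le\pi),\tag{3}
$$

with $c>0$ locally uniform in $\tau$.

For the GMM, Stirling's formula gives

$$
f_h\sim c\,e^hh^{\nu-1},\qquad \nu=\frac{m(m+3)}4+\frac12.\tag{4}
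$$

Hence $g'$ ranges over $(m+1,\infty)$, and $X=(0,1/(m+1))$.

**Definition 1.** Let $\vartheta=z\,d/dz$. A power series $F$ is *differentially transcendental* if $z,F,\vartheta F,\vartheta^2F,\dots$ are algebraically independent over $\mathbb C$.

### 2.2 Nonexistence of Recursive Formulas

**Theorem 2.** *Let $F$ be as above and differentially transcendental. Fix integers $r,d\ge1$ and $\alpha<\beta$ in $X$. For all large $n$, no nonzero complex polynomial $P$ of degree at most $d$ satisfies*

$$
P\Big(K,\ \big(\mathcal C_J(K+j,n+l)\big)_{0\le j,l\le r}\Big)=0\quad\text{for all integers }K\in[\alpha n,\beta n].
$$

*Here $P$ may depend on $n$. There is also a constant $A$, independent of $n$, such that the conclusion persists when the values of $\mathcal C_J$ have relative errors at most $n^{-A}$.*

*Proof.* Rescaling the variables of $P$, we may replace $K$ by $x=K/n$ and $\mathcal C_J$ by $a$.

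**Step 1: expansion.** For $x\in X$ define $\tau$ by $xg'(\tau)=1$, and put $g_k=g^{(k)}(\tau)$. By hypothesis, the analytic functions $e^\tau,F(e^\tau),g_1,g_2,\dots$ of $x$ are algebraically independent on every interval. They generate the ring

$$
\mathcal R=\mathbb C\big[e^{\pm\tau},F(e^\tau),g_1^{\pm1},g_2^{\pm1},g_3,g_4,\dots\big],
$$

which contains $x=1/g_1$. By independence, the derivations $\partial/\partial g_k$ are well defined on $\mathcal R$.

Let $\varepsilon=n^{-1/2}$. Write $a(K+j,n+l)$ as a Cauchy integral over $z=e^{\tau+i\varepsilon y}$. By (3), Laplace's method [2, Section VIII.8] gives a complete asymptotic expansion, uniformly for $x\in[\alpha,\beta]$:

$$
a(K+j,n+l)\sim\lambda\,S_{jl},\qquad \lambda=\frac{e^{n\Phi(x)}}{\sqrt{2\pi Kg_2}},\qquad\Phi(x)=xg(\tau)-\tau.\tag{5}
$$

Here $S_{jl}=\mathbb E[H_{jl}(i\varepsilon y)\,W]\in\mathcal R[[\varepsilon]]$, where

$$
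H_{jl}(u)=F(e^{\tau+u})^je^{-l(\tau+u)}=F(e^\tau)^je^{-l\tau}\exp\Big(j\sum_{k\ge1}\frac{g_ku^k}{k!}-lu\Big),
$$

$$
W=\exp\Big(x\sum_{k\ge3}\frac{g_k(iy)^k\varepsilon^{k-2}}{k!}\Big).
$$

The expectation is taken termwise in $\varepsilon$, with $y$ a centered Gaussian of variance $g_1/g_2$.

**Step 2: $x$ and the $S_{jl}$ are algebraically independent over $\mathbb C((\varepsilon))$.** Suppose not. Take a nonzero relation $P(x,S)=0$ with coefficients in $\mathbb C[[\varepsilon]]$ and of least degree in $S$. This degree is positive. By minimality, the series $P_{jl}=(\partial P/\partial S_{jl})(x,S)$ are not all zero.

For $k\ge3$ we have

$$
\frac{\partial S_{jl}}{\partial g_k}=\frac{i^k\varepsilon^{k-2}}{k!}\,(x+j\varepsilon^2)\,\mathbb E\big[y^kH_{jl}(i\varepsilon y)W\big].
$$

Differentiating the relation therefore gives $\mathbb E[y^k\Lambda]=0$ for all $k\ge3$, where

$$
\Lambda=W\sum_{j,l}c_{jl}H_{jl}(i\varepsilon y),\qquad c_{jl}=(x+j\varepsilon^2)P_{jl}.
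$$

If $\Lambda\ne0$, let $\Lambda_0\in\mathcal R[y]$ be its lowest nonzero coefficient in $\varepsilon$. At a point $x$ where $\Lambda_0$ is a nonzero polynomial in $y$, we get $\mathbb E[y^4|\Lambda_0(y)|^2]=0$, which is impossible. Hence $\Lambda=0$.

Cancel the unit $W$ and compare powers of $y$. This gives $\sum c_{jl}H_{jl}(u)=0$ as a series in $u$. Take the lowest power of $\varepsilon$ occurring in any $c_{jl}$, and a point $x$ at which its coefficients do not all vanish. We obtain a nontrivial linear relation over $\mathbb C$ among the functions $F(z)^jz^{-l}$. Then $F$ is algebraic, a contradiction.

**Step 3: a nonzero determinant.** Let $\mathcal M_b$ be the set of monomials in $(x,S)$ of total degree at most $d$ and of degree exactly $b$ in $S$. The function $\Phi$ is nonconstant, since $\Phi'(x)=g(\tau)$. Choose open intervals $I_0,\dots,I_d\subset(\alpha,\beta)$ such that every value of $\Phi$ on $I_b$ is smaller than every value on $I_{b+1}$.

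By Step 2, the members of $\mathcal M_b$ are linearly independent as functions from $I_b$ to the field $\mathbb C((\varepsilon))$. So the determinant of their values at $|\mathcal M_b|$ variable points of $I_b$ is not identically zero. Let $\varepsilon^{\kappa_b}\Delta_b$ be its lowest term that does not vanish identically. Fix points $x_\mu\in I_b$, indexed by $\mu\in\mathcal M_b$, at which $\Delta_b\ne0$.

Now evaluate all monomials of degree at most $d$ in $K/n$ and the $a(K+j,n+l)$ at all the integers $K_\mu=\lfloor nx_\mu\rfloor$. This gives a square matrix. By (5), an entry in row $\mu$ and in a column from $\mathcal M_b$ is $\lambda_\mu^b$ times a bounded number, where $\lambda_\mu=\exp(n\Phi(x_\mu)+O(\log n))$.

In the determinant, the permutations that preserve every block $\mathcal M_b$ together contribute

$$
\Big(\prod_b\prod_{\mu\in\mathcal M_b}\lambda_\mu^b\Big)\prod_b\varepsilon^{\kappa_b}\big(\Delta_b+o(1)\big).
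$$

By the rearrangement inequality, every other permutation contributes an exponentially small multiple of the first product. So the determinant is nonzero for large $n$, and no relation $P$ exists. Relative errors $n^{-A}$ with $2A>\max_b\kappa_b$ do not change these estimates. ∎

### 2.3 Examples

For a polynomial $P(z,Y_0,\dots,Y_r)$ and a series $G$, write $P[G]=P(z,G,\dots,\vartheta^rG)$ and $P_k=\partial P/\partial Y_k$. If a nonzero $P$ satisfies $P[G]=0$, we may choose one with coefficients in any field that contains those of $G$. To see this, expand the coefficients of $P$ in a basis of $\mathbb C$ over that field.

The following linearization goes back to Hurwitz [10].

**Lemma 3.** *Let $G=\sum b_hz^h$ satisfy $P[G]=0$. For integers $p>N\ge0$, put $U=\sum_{h<p}b_hz^h$ and $V=\sum_{j\ge0}b_{p+j}z^j$. Then*

$$
[z^N]\sum_kP_k[G]\,(\vartheta+p)^kV=-[z^{p+N}]P[U].\tag{6}
$$

*Proof.* We have $G=U+z^pV$ and $\vartheta^k(z^pV)=z^p(\vartheta+p)^kV$. Expand $P[G]$ around $U$ modulo $z^{2p}$, and use $P_k[U]\equiv P_k[G]\pmod{z^p}$. ∎

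#### 2.3.1 Logistic Distributions

We use Maillet's theorem [14]: if a formal series $\sum b_hz^h$ satisfies a nonzero algebraic differential equation, then $|b_h|\le C\,(h!)^C$ for some constant $C$.

**Theorem 4.** *For every integer $q\ge2$ and every nonzero integer polynomial $R$, the series*

$$
G(z)=\sum_{h\ge1}R(h)\Big(\frac{h^h}{h!}\Big)^qz^h
$$

*is differentially transcendental.*

*Proof.* Write $G=\sum b_hz^h$, and let $P$ be any integer polynomial with $P[G]=0$. Fix $N$, and let $p>N$ be prime. The numbers $b_h$ with $h<p$ are $p$-integral. For $0\le j\le N$, the theorems of Wilson and Fermat give

$$
(p+j)!/p\equiv-j!,\qquad(p+j)^{p+j}\equiv j^{j+1}\pmod p.
$$

Hence $p^qb_{p+j}\equiv(-1)^qj^qb_j\pmod p$. Multiplying (6) by $p^q$, we find

$$
[z^N]\sum_kP_k[G]\,\vartheta^{k+q}G\equiv0\pmod p.
$$

The left side is a rational number independent of $p$, so it is zero. Thus $\delta P:=\sum_kP_kY_{k+q}$ is again an integer polynomial with $(\delta P)[G]=0$. By induction, $(\delta^jP)[G]=0$ for all $j$.

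Consider the formal series $G_t=\sum_hb_he^{th^q}z^h$. It satisfies $\partial_tG_t=\vartheta^qG_t$, so

$$
\partial_t^j\,P[G_t]=(\delta^jP)[G_t].
$$

Each coefficient of $P[G_t]$ is therefore an entire function of $t$ whose derivatives at $0$ all vanish. It follows that $P[G_1]=0$. But the coefficients of $G_1$ have modulus at least $e^{h^2}$ for large $h$. Maillet's theorem forces $P=0$. ∎

For the logistic family of [7], as corrected in [9], $J(h)$ is proportional to $h^he^{-h}/(h-1)!$. The same holds for Gamma distributions of shape $1$. Up to constants and a rescaling of $z$, the series $F$ is the case $q=2$, $R(h)=h$ of Theorem 4. Hence Theorem 2 applies to these mixtures.

#### 2.3.2 Gaussian Distributions

Let $E=\mathbb Q(\sqrt\pi,\sqrt{2e})$. For a finite set $\Pi$ of primes, let $E_\Pi$ be the field obtained by adjoining to $E$ the square roots of all primes *outside* $\Pi$.

The field $E$ is finitely generated, so it contains only finitely many quadratic number fields. Kummer theory therefore gives the following fact.

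> **(I)** If all primes in $\Pi$ are sufficiently large, the products $\prod_{p\in B}\sqrt p$ with $B\subset\Pi$ are linearly independent over $E_\Pi$. Every change of signs of the $\sqrt p$, $p\in\Pi$, is an automorphism over $E_\Pi$.

For odd $m$, formula (1) shows that

$$
f_h\in E\quad(h\text{ even}),\qquad f_h\in E\sqrt h\quad(h\text{ odd}).\tag{7}
$$

**Theorem 5.** *For every $m\ge1$, the series $F$ of the GMM is differentially transcendental. Hence Theorem 2 holds for $\mathcal C_2$ whenever $0<\alpha<\beta<1/(m+1)$.*

*Proof.* Let $m$ be even. The duplication formula gives

$$
\Gamma\Big(\frac{h-2k}2\Big)\Gamma\Big(\frac{h-2k+1}2\Big)=2^{1-h+2k}\sqrt\pi\,(h-2k-1)!.
$$

Thus $F(z)=c\,G(e^{-m/2}z)$ with $c\ne0$, where $G$ is the series of Theorem 4 with

$$
q=\frac m2+1,\qquad R(h)=\prod_{k=1}^{m/2}h(h-1)\cdots(h-2k).
$$

Let $m$ be odd, and suppose that $P[F]=0$ with $P\ne0$. Choose $P$ with coefficients in $E(\sqrt2,\sqrt3,\sqrt5,\dots)$ and of least degree in the $Y_k$. Then $[z^N]P_k[F]\ne0$ for some $k$ and $N$.

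Apply (6) with a large prime $p$. By (7), all quantities in it except $f_p$ lie in $E_{\{p\}}$. The coefficient of $f_p$ is $\sum_kp^k[z^N]P_k[F]$, which is nonzero for large $p$. Hence $\sqrt p\in E_{\{p\}}$, contrary to (I). ∎

Multiplying $J$ by a positive constant preserves differential transcendence, as does giving empty clusters a weight $J(0)>0$. So Theorem 5 also covers these variants of the code-length.

## 3 Computational Cost for Gaussian Mixture Models

Throughout this section $m$ is fixed and $F$ is the series of the GMM.

### 3.1 Upper and Lower Bounds

**Definition 6.** A *program* is a sequence of additions, subtractions, multiplications, reciprocals and square roots. Each operation is applied to complex inputs, earlier results, or constants in $E$. The *cost* is the number of operations.

A *recursive scheme* with $s$ registers and step cost $T$ repeatedly applies one program of cost $T$. The program maps the $s$ register values to $s$ new values and one output. Both the program and the initial register values may depend arbitrarily on $n$.

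Storage within a step is unrestricted. Formula (2) is a scheme with three registers and constant step cost.

We first record the upper bound that standard methods give.

**Theorem 7.** *One value $\mathcal C_2(K,n)$ can be computed at cost $O(n\log n)$. A scheme with one register and step cost $O(n\log n)$ outputs $\mathcal C_2(K,n)$ for $K=1,\dots,\lfloor n/(m+1)\rfloor$.*

*Proof.* Repeated squaring gives $f_{m+1},\dots,f_n$ at cost $O(n\log n)$. Write $F=f_{m+1}z^{m+1}\tilde F$, so that

$$
a(K,n)=f_{m+1}^K\,[z^{n-K(m+1)}]\exp(K\log\tilde F).
$$

Newton iteration and the fast Fourier transform give the required truncation of this series at cost $O(n\log n)$ [1]. The roots of unity are obtained by square roots.

For the scheme, keep $K$ in the register. Select the required coefficient and the power of $f_{m+1}$ with the Lagrange polynomials $\prod_{k'\ne k}(K-k')/(k-k')$. Prefix and suffix products give all of these at cost $O(n)$. ∎

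**Theorem 8.** *Let $m$ be odd and $0<\alpha<\beta<1/(m+1)$. Suppose that a program of cost $L$ computes*

$$
\mathcal C_2(K+1,n),\ \dots,\ \mathcal C_2(K+w,n)
$$

*from some $w-1$ complex inputs. For all large $n$,*

$$
L\ge\frac{c\,n}{w^2\log n}
$$

*in each of the following cases:*

1. *$w=1$ and $1\le K\le\beta n$;*
2. *$w\ge1$ and $K\ge1$ are fixed;*
3. *$w\le n^{3/10}$ and $\alpha n\le K\le\beta n$.*

*The constant $c>0$ and the threshold for $n$ depend only on $m,\alpha,\beta$, and in case 2 also on $w$ and $K$.*

The program and its inputs may be chosen separately for each $K$ and $n$. Branching on comparisons therefore does not help, since the executed path is itself a program. For even $m$ the values lie in $E$, so the parity assumption is necessary in this model.

**Corollary 9.** *Consider schemes that output $\mathcal C_2(K,n)$ for $K=1,\dots,\lfloor n/(m+1)\rfloor$.*

1. *For every $m$ and all fixed $s,T$, no such scheme exists when $n$ is large.*
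2. *For odd $m$, large $n$ and $s+1\le n^{3/10}$, every such scheme satisfies $T(s+1)^3\ge c\,n/\log n$, where $c>0$ depends only on $m$.*

### 3.2 Three Lemmas

The degree of an algebraic set is the sum of the degrees of its irreducible components. We use three standard facts [4, 6]:

- The common zeros of $k$ polynomials of degree at most $D\ge1$ in $v$ variables form a set of degree at most $D^{\min(k,v)}$.
- The closure of a linear image of an algebraic set has degree at most that of the set.
- A proper algebraic subset of degree $D$ lies in the zero set of a nonzero polynomial of degree at most $D$.

The first lemma is a form of Strassen's degree method [22].

**Lemma 10.** *For a program of cost $L$ with $w-1$ inputs and $w$ outputs, there is a nonzero $P\in E[Y_1,\dots,Y_w]$ of degree at most $2^L$ that vanishes on every output vector.*

*Proof.* Introduce a variable for each input and each result. Each operation imposes one equation of degree at most two. In particular, we write $uv=1$ for a reciprocal and $v^2=u$ for a square root.

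The solution set has degree at most $2^L$. Its fibers over the inputs are finite, so its dimension is at most $w-1$. The closure of its image in the output coordinates is thus a proper subset of $\mathbb C^w$ of degree at most $2^L$. This closure is defined over $E$, so $P$ can be chosen over $E$. ∎

The second lemma is an elementary version of the zero estimates of Masser and Wüstholz [15].

**Lemma 11.** *Let $\Sigma_1,\dots,\Sigma_w\subset\mathbb C^w$ be finite sets containing $0$. Suppose that a nonzero polynomial $P$ of degree $D$ vanishes on a translate of $\Sigma_1+\dots+\Sigma_w$. Then $|\ell(\Sigma_k)|\le D^w$ for some $k$ and some nonzero linear form $\ell$.*

*Proof.* For $0\le k\le w$, put

$$
Z_k=\{v:\ P(v+\sigma)=0\text{ for all }\sigma\in\Sigma_1+\dots+\Sigma_k\}.
$$

These $w+1$ sets are nonempty, decreasing, and of dimension at most $w-1$. Hence $\dim Z_{k-1}=\dim Z_k$ for some $k$.

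Let $Z$ be a component of $Z_k$ of this dimension. Each $Z+\sigma$ with $\sigma\in\Sigma_k$ is a component of $Z_{k-1}$, so there are at most $D^w$ distinct such translates. The stabilizer $\{v:Z+v=Z\}$ is a proper algebraic subgroup of $\mathbb C^w$, hence a proper linear subspace. Any nonzero $\ell$ that vanishes on it has the required property. ∎

The third lemma says that a linear combination of consecutive powers of $F$ has few zero coefficients.

**Lemma 12.** *Fix a compact interval $I\subset(m+1,\infty)$. Let $K$ be large, let $1\le w\le\sqrt K$, and let $Q\ne0$ be a complex polynomial of degree less than $w$. Then $[z^M]F^KQ(F)=0$ for at most $O(\sqrt{Kw\log K})$ integers $M$ with $M/K\in I$. The implied constant depends only on $m$ and $I$.*

*Proof.* All constants below depend only on $m$ and $I$. Scale $Q$ so that its largest coefficient has modulus $1$, and put $\omega=w\log K$. For a real $M_0\in KI$, choose $\tau$ with $Kg'(\tau)=M_0$. Define

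$$
\Psi(\theta)=\Big(\frac{F(e^{\tau+i\theta})}{F(e^\tau)}\Big)^KQ\big(F(e^{\tau+i\theta})\big),\qquad
\psi(u)=\frac1{2\pi}\int_{-\pi}^{\pi}\Psi(\theta)e^{-iu\theta}\,d\theta.
$$

At an integer $M$, the value $\psi(M)$ is a positive multiple of $[z^M]F^KQ(F)$. The function $\psi$ is entire, and (3) gives

$$
|\psi(u)|\le\exp\big(Cw+C(\operatorname{Im}u)^2/K\big).\tag{8}
$$

We next find an integer near $M_0$ at which $\psi$ is not too small. At the $w$ points $\theta=k/K$ with $0\le k<w$, the first factor of $\Psi$ is bounded away from zero. The values $F(e^{\tau+i\theta})$ at these points are bounded, and they are $c/K$-separated because $F'(e^\tau)>0$. Lagrange interpolation for $Q$ then gives

$$
\sum_M|\psi(M)|\ge\max_\theta|\Psi(\theta)|\ge e^{-C\omega}.
$$

For small real $\eta$, Cauchy's estimate on the circle of radius $e^{\tau+\eta}$ gives

$$
|\psi(M)|\le\exp\big(Cw+CK\eta^2-\eta(M-M_0)\big).
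$$

Take $\eta=\pm\sqrt{\omega/K}$, and let $\rho=B\sqrt{K\omega}$ with $B$ a large constant. The terms with $|M-M_0|>\rho$ then contribute less than half of $\sum_M|\psi(M)|$. So some integer $M_1$ with $|M_1-M_0|\le\rho$ has $|\psi(M_1)|\ge e^{-C'\omega}$.

Apply Jensen's formula on the disc of radius $4\rho$ around $M_1$. By (8), $\psi$ has $O(\omega)$ zeros within distance $2\rho$ of $M_1$, and hence in $[M_0-\rho,M_0+\rho]$. Finally, $O(\sqrt{K/\omega})$ such intervals cover $KI$. ∎

### 3.3 Proofs of the Lower Bounds

*Proof of Theorem 8.* Put $\mathbf a=(a(K+j,n))_{j=1}^w$. By Lemma 10 and a rational rescaling, $P(\mathbf a)=0$ for some nonzero polynomial $P$ over $E$ of degree $D\le2^L$.

**Step 1: the conjugates of $\mathbf a$ contain a sumset.** Let $N=n-K(m+1)$, and let $\Pi$ be the set of primes in $[0.6N,0.9N]$. In all three cases $N$ is of order $n$, so $|\Pi|\ge cn/\log n$.

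A nonzero term of $a(K+j,n)$ corresponds to cluster sizes that are all at least $m+1$. Each size is therefore at most $N$, and any two sum to at most $N+m+1$. So at most one size belongs to $\Pi$, and no size is a proper multiple of a prime in $\Pi$. By (7),

$$
\mathbf a=\mathbf a_0+\sum_{p\in\Pi}\sqrt p\,\mathbf u_p,\qquad
(\mathbf u_p)_j=\frac{f_p}{\sqrt p}\,(K+j)\,a(K+j-1,n-p),\tag{9}
$$

where $\mathbf a_0$ and all $\mathbf u_p$ lie in $E_\Pi^w$. By (I), $P$ vanishes at $\mathbf a-2\sum_{p\in B}\sqrt p\,\mathbf u_p$ for every $B\subset\Pi$.

**Step 2: the vectors $\mathbf u_p$ avoid hyperplanes.** We claim that there are disjoint sets $\Pi_1,\dots,\Pi_w\subset\Pi$ such that, for every $k$ and every nonzero complex linear form $\ell$,

$$
\#\{p\in\Pi_k:\ \ell(\mathbf u_p)\ne0\}\ge\frac{c\,n}{w\log n}.\tag{10}
$$

*Case 1.* Every $\mathbf u_p$ is positive, since $n-p\ge K(m+1)$. Take $\Pi_1=\Pi$.

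*Case 2.* By (4), induction on $k$ and Riemann sums give $a(k,M)\sim c_ke^MM^{k\nu-1}$ for each fixed $k\ge1$, with $c_k>0$. Choose $w^2$ subintervals of $[0.6N,0.9N]$ whose lengths and mutual distances are of order $n$. Let each $\Pi_k$ consist of the primes in $w$ of them.

Pick one prime from each of these $w$ intervals. After scaling rows and columns, the matrix of the corresponding vectors $\mathbf u_p$ differs by a uniform $o(1)$ from the Vandermonde matrix with nodes $(1-p/n)^\nu$. The nodes are bounded and uniformly separated, so the vectors are independent for large $n$. Thus, for each $\ell\ne0$, one of the $w$ intervals contains no prime with $\ell(\mathbf u_p)=0$. This gives (10).

*Case 3.* Divide $\Pi$ into $w$ nearly equal parts. If $\ell$ has coefficients $\ell_1,\dots,\ell_w$, then (9) gives

$$
\ell(\mathbf u_p)=\frac{f_p}{\sqrt p}\,[z^{n-p}]F^KQ(F),\qquad Q(y)=\sum_{j=1}^w\ell_j(K+j)y^{j-1}.
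$$

The ratios $(n-p)/K$ lie in a fixed compact subinterval of $(m+1,\infty)$. By Lemma 12, only $O(\sqrt{nw\log n})$ of the numbers $\ell(\mathbf u_p)$ vanish. For $w\le n^{3/10}$ this is $o(n/(w\log n))$, and (10) follows.

**Step 3: counting subset sums.** Apply Lemma 11 to

$$
\Sigma_k=\Big\{-2\sum_{p\in B}\sqrt p\,\mathbf u_p:\ B\subset\Pi_k\Big\}.
$$

We obtain $k$ and $\ell\ne0$ with $|\ell(\Sigma_k)|\le2^{Lw}$. Let $\Pi'$ be the set counted in (10), and put $t=|\Pi'|$.

Among the numbers $\sqrt p\,\ell(\mathbf u_p)$ with $p\in\Pi'$, choose a basis $\xi_1,\dots,\xi_r$ of their span over $\mathbb Q$. The $2^r$ subset sums of this basis are distinct. Hence

$$
r\le Lw.\tag{11}
$$

We bound $r$ from below by a dimension count in the manner of Shoup and Smolensky [20]. The use of square roots of primes as a source of hardness goes back to Heintz and Morgenstern [5]. For $B\subset\Pi'$, consider

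$$
\prod_{p\in B}\big(\sqrt p\,\ell(\mathbf u_p)\big)\prod_{p\in\Pi'\setminus B}\ell(\mathbf u_p)
=\Big(\prod_{p\in B}\sqrt p\Big)\prod_{p\in\Pi'}\ell(\mathbf u_p).
$$

The right side and (I) show that these $2^t$ numbers are linearly independent over $E_\Pi$. The left side shows that they lie in the $E_\Pi$-span of the monomials of degree $t$ in $\xi_1,\dots,\xi_r,\ell_1,\dots,\ell_w$. Therefore

$$
2^t\le\binom{t+r+w}{t}\le\Big(\frac54\Big)^t5^{\,r+w},
$$

where the last inequality comes from the binomial expansion of $(1+\frac14)^{t+r+w}$. It follows that $r+w\ge t/4$.

Together with (10) and (11), this gives

$$
L\ge\frac{c\,n}{4w^2\log n}-1.
$$

The first term tends to infinity in all three cases, which proves the theorem. ∎

*Proof of Corollary 9.* Any $w=s+1$ consecutive steps of the scheme form the same program, with $w-1$ inputs, $w$ outputs and cost $Tw$.

By Lemma 10, a single nonzero polynomial of degree at most $2^{Tw}$ vanishes on every block of $w$ consecutive outputs. For fixed $s,T$ and large $n$ this contradicts Theorem 5, which proves part 1.

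For part 2, apply case 3 of Theorem 8 with $K=\lfloor n/(2m+2)\rfloor$ and $L=Tw$. ∎

## 4 Conclusion

The two normalization terms in the code-length of [7] differ in an essential way. The multinomial term has a linear recursion of order two. The Gaussian term has no polynomial recursion of bounded order and degree that is valid for all $K$, in any dimension.

In odd dimension, the exact cost of one value with $2\le K\le\beta n$, for fixed $\beta<1/(m+1)$, lies between $\Omega(n/\log n)$ and $O(n\log n)$. The same bounds hold for the best step cost of a recursion with a fixed positive number of registers.

Two questions remain. For even $m$ we have shown that $s+T$ must tend to infinity, but we have no rate. For odd $m$ we do not know whether the exponent $3$ in Corollary 9 can be lowered.
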